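\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{frontmatter}
\title{On the Information in the Degrees of Affine Preferential Attachment Networks with a Known Initial Degree Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study how well the affine parameter $\delta$ of a preferential attachment network can be estimated from the final degree counts, when the distribution $r$ of the random initial degrees is known. The quasi-maximum-likelihood estimator (QMLE) of Gao and van der Vaart has rate $\sqrt n$ if $r$ has finite variance. We show that no estimator can dispense with this condition. For $r_k\propto k^{-\tau}$ with $2<\tau\le3$, and $\delta\ge0$, the Fisher information in the degrees is $o(n)$, although that in the history is of order $n$. The tail alone is not responsible, as changing only $r_1$ and $r_2$ restores the rate $\sqrt n$. When $r$ has finite variance (a finite third moment if $\delta=0$) we determine the exact local minimax risk. The variance of the QMLE can exceed it by an arbitrarily large factor.
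\end{abstract}
\end{frontmatter}

\section{Introduction and Notations}

Preferential attachment \cite{BA} explains power-law degrees by letting newcomers to a network favour well-connected vertices. In the version with random initial degrees \cite{DEHH,GV}, the newcomers bring i.i.d.\ numbers $m_1,m_2,\ldots\ge1$ of edges. We write $r_k=\bbP(m_1=k)$ and assume throughout that $\mu=\bbE m_1<\infty$. At time $1$ the vertices $0$ and $1$ are joined by $m_1$ edges. At time $t\ge2$ vertex $t$ sends $m_t$ edges, one after the other, to the vertices $0,\ldots,t-1$. Each edge chooses a vertex of current degree $k$ with probability proportional to $k+\delta$, where $\delta>-1$ is unknown. Let $N_k(n)$ be the number of vertices of degree $k$ at time $n$, and let $N(n)=(N_k(n))_{k\ge1}$.

Gao and van der Vaart \cite{GV} proved two limit theorems, assuming that $\bbE m_1^2<\infty$ and that $\delta$ is interior to a compact parameter interval. The maximum likelihood estimator, which needs the history $m_1,\ldots,m_n$, is asymptotically normal at rate $\sqrt n$ with the efficient variance $1/\nu_0$. Their QMLE, which needs only $N(n)$ and $r$, is asymptotically normal at the same rate with variance $(\nu_0+\tilde\nu_0)/\nu_0^2$. The two constants are recalled in \eqref{nu} and \eqref{nutilde}. Of these only $\tilde\nu_0$ involves the variance of $m_1$. It is therefore natural to ask whether a better function of $N(n)$ could do without the second moment, and how small its variance could be.

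We answer both questions. Let $J_n(\delta)$ be the Fisher information in $N(n)$, and define the local minimax risk
\[
R(\delta)=\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\delta_n}\ \sup_{|\delta'-\delta|\le A/\sqrt n}n\,\bbE_{\delta'}(\hat\delta_n-\delta')^2 .
\]
Here and below an \emph{estimator} is any function of $N(n)$, which may depend on $r$.

Our main result concerns the pure power law $r_k\propto k^{-\tau}$ and $\delta\ge0$. For $\tau>3$ the QMLE has rate $\sqrt n$. For $2<\tau\le3$ we prove that $J_n(\delta)=o(n)$ and that no estimator is $\sqrt n$-consistent, although the model has a single unknown parameter and the history remains informative. A second family of examples covers negative $\delta$. The failure cannot be read off from the tail of $r$, because it disappears when enough mass is moved from $r_1$ to $r_2$. For finite variance, with a third moment if $\delta=0$, we give an exact variational formula for $R(\delta)$. Under these conditions and for nondegenerate $r$, hiding the history always has a cost, and the QMLE is inefficient whenever $\delta\ge0$.

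The following picture explains these results. The degree of a vertex is approximately a birth process observed at the age of the vertex, on a clock driven by the arriving edges. If $m_1$ has infinite variance, this clock fluctuates by much more than $n^{-1/2}$, and the age distribution acts as an unknown mixing distribution. For the pure power law the resulting mixtures can imitate a change in $\delta$. For other $r$ there is a function of the degree with mean zero at every age, and this gives an estimating equation.

The difficulty in proving a lower bound is that the likelihood of $N(n)$ is a sum over all compatible histories. A central limit theorem for finitely many counts does not control it. We instead rearrange a few vertices of the history without changing $N(n)$, in the spirit of Stein's exchangeable pairs \cite{Stein}. This produces variables with conditional mean exactly zero given $N(n)$, which can be subtracted from the score. Their covariances follow from a law of large numbers, so that a first moment suffices.

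The closest earlier work is \cite{GV}, which also conjectures a loss of rate when $r$ is unknown. That is a different question from ours. Estimators based on one snapshot were given for a directed model in \cite{WWDR} and for parametric trees in \cite{GV2}, and central limit theorems for degree counts are in \cite{RS,BB}. We know of no earlier lower bound for known $r$ beyond the bound $1/\nu_0$ inherited from the history. We use the P\'olya urn description of the network and its limiting vertex, from \cite{BBCS} and, for random initial degrees, \cite{GHHR}. Projection of scores and completeness of mixtures are standard ideas of semiparametric theory \cite[Chapter 25]{vdV}. Our bounds concern the degree counts, not the whole unlabelled graph, and we do not determine the optimal rate in the cases where $\sqrt n$ fails.

Section~\ref{s2} derives the joint likelihood of the initial and final degrees, and Section~\ref{s3} proves a general information bound. Section~\ref{s4} contains the main result, and Section~\ref{s5} the estimator that restores the rate. Section~\ref{s6} shows that the bound is sharp for finite variance, and Section~\ref{s7} compares it with the QMLE.

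We write $c=2\mu+\delta$, $\theta=c/\mu$, $H(k)=\sum_{1\le j<k}(j+\delta)^{-1}$ and $(z)_j=z(z+1)\cdots(z+j-1)$. For a measure $r$ on the integers, $rf=\sum_kr_kf(k)$. The letter $C$ denotes constants.

\section{Construction of the Likelihood}\label{s2}

Fix $n$, put $m_0=m_1$, and let $D_v$ be the degree of vertex $v$ at time $n$. A \emph{type} is a pair $x=(a,k)$ with $r_a>0$ and $k\ge a$. Let $X_v=(m_v,D_v)$ and $X=(X_0,\ldots,X_n)$. For $t\ge1$ set
\[
M_t=\sum_{v=1}^tm_v,\qquad S_t=2M_t+(t+1)\delta,\qquad K_t=\sum_{v=0}^tD_v-2M_t .
\]
Thus $S_t$ is the total preference at time $t$, and $K_t$ counts the edges from later vertices into $\{0,\ldots,t\}$. A sequence of types is \emph{admissible} if $m_0=m_1$, $K_n=0$, and $K_{t-1}\ge m_t$ for $2\le t\le n$.

\begin{lemma}\label{lik}
The law of $X$ is carried by the admissible sequences, on which it equals
\[
\sP(X)=\frac{e^{\Phi(X)}}{r_{m_1}}\prod_{v=0}^n\omega(X_v),\qquad
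\Phi(X)=\sum_{t=2}^n\sum_{i=0}^{m_t-1}\log\frac{K_{t-1}-i}{S_{t-1}+i},
\]
where $\omega(a,k)=r_a(a+\delta)_{k-a}/(k-a)!$.
\end{lemma}

\begin{proof}
Put $I_v=D_v-m_v$. Given the initial degrees, every history leading to $X$ has probability $\prod_v(m_v+\delta)_{I_v}/\prod_{t\ge2}(S_{t-1})_{m_t}$. To count these histories, choose for $v=n,\ldots,1$ which $I_v$ of the $K_v$ still unassigned edges from later vertices end in $v$. Since $K_v-I_v=K_{v-1}-m_v$ for $v\ge2$ and $K_1-I_1=I_0$, the count is
\[
\prod_{v=1}^n\binom{K_v}{I_v}=\prod_{v=0}^n\frac1{I_v!}\ \prod_{t=2}^n\frac{K_{t-1}!}{(K_{t-1}-m_t)!}.\qedhere
\]
\end{proof}

The score of $X$, which is also the score of the history, is
\[
\ell_n(X)=\sum_{v=0}^n\bigl(H(D_v)-H(m_v)\bigr)-\sum_{t=2}^n\sum_{i=0}^{m_t-1}\frac t{S_{t-1}+i}.
\]
Only finitely many $X$ are compatible with a value of $N(n)$. Differentiating their total probability gives
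\begin{equation}\label{Jn}
J_n(\delta)=\bbE_\delta\bigl(\bbE_\delta[\ell_n\mid N(n)]\bigr)^2 .
\end{equation}

We next describe a typical vertex. The birth process with generator $Lf(k)=(k+\delta)(f(k+1)-f(k))$ has transition probabilities
\[
P_t(a,k)=\frac{(a+\delta)_{k-a}}{(k-a)!}\,e^{-(a+\delta)t}(1-e^{-t})^{k-a}.
\]
Let $U$ be uniform on $(0,1)$, so that the \emph{age} $T=-\theta^{-1}\log U$ is exponential with rate $\theta$. Let $m\sim r$ be independent of $U$, and given both let $D\sim P_T(m,\cdot)$. Write $\pi_u$ for the law of $(m,D)$ given $U=u$, and $p$ for the law of $D$. By the forward equation,
\begin{equation}\label{rec}
\theta(pf-rf)=pLf
\end{equation}
whenever $f$ and $Lf$ are bounded. Set
\[
w=1-e^{-T},\qquad Z=e^{-T}(D+\delta)-(m+\delta).
\]
Then $Z/w=\partial_T\log P_T(m,D)$. Given $(T,m)$, the variables $Z$ and $H(D)-H(m)-T$ have mean zero, their covariance is $w$, and $Z$ has variance $(m+\delta)w$.

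Let $\calH$ be the Hilbert space of square-integrable functions $\xi$ of $(T,m,D)$ with $\bbE[\xi\mid T]=0$. The score will be represented in $\calH$ by
\[
h_0=H(D)-H(m)-T-Z/c .
\]
The martingale $H(D)-H(m)-T$ has quadratic variation $\sum_{m\le j<D}(j+\delta)^{-2}$, and $\bbE w=\mu/(c+\mu)$. Hence
\begin{equation}\label{nu}
\|h_0\|^2=\bbE\sum_{m\le j<D}\frac1{(j+\delta)^2}-\frac\mu{c^2}=\nu_0 .
\end{equation}
This is the constant of \cite{GV}. It is positive because $H$ is not affine. Finally, define
\[
S(u)=cu,\qquad W(u)=cu^{1-1/\theta},\qquad K(u)=W(u)-S(u).
\]

\begin{lemma}\label{lln}
Let $\delta_n\to\delta$. Under $\delta_n$ the following hold.
\begin{enumerate}
\item[(i)] For every $\eta>0$, in probability,
\[
d(X):=\frac1n\max_{\eta n\le t\le n}\bigl(m_t+|M_t-\mu t|+|K_t-nK(t/n)|\bigr)\to0 .
\]
\item[(ii)] For every type $x$, $n^{-1}\sum_{v\le un}1_{\{X_v=x\}}\to\int_0^u\pi_s(x)\,ds$ in probability, uniformly in $u$. In particular $\sum_k|N_k(n)/n-p_k|\to0$ in probability.
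\item[(iii)] $\bbE\ell_n^2/n\to\nu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two terms in (i) are handled by the strong law. For the third, condition on the initial degrees and take $t=\lceil un\rceil$. The total preference of $\{0,\ldots,t\}$ grows from $S_t$ to $S_t+K_t$. At each edge it increases by one with probability equal to its current value divided by $S_{s-1}+i$. Its final value therefore has mean $S_t\varpi$ and variance at most $M_n\varpi^2$, where
\[
\varpi=\prod_{s=t+1}^n\prod_{i=0}^{m_s-1}\Bigl(1+\frac1{S_{s-1}+i}\Bigr)\to u^{-1/\theta}.
\]
So $(S_t+K_t)/n\to W(u)$. The convergence is uniform because $S_t+K_t$ increases in $t$.

Merging $\{0,\ldots,v\}$ into one vertex, with their total preference, does not affect the later vertices. The $K_v$ edges that it receives are split between $v$ and $\{0,\ldots,v-1\}$ by a P\'olya urn. Hence, given all initial degrees and $D_{v+1},\ldots,D_n$, the variable $D_v-m_v$ is beta-binomial with $K_v$ trials and parameters $m_v+\delta_n$ and $S_v-m_v-\delta_n$. By (i), on $\{m_v=a\}$ the conditional probability of $\{D_v=k\}$ is $\pi_{v/n}(a,k)/r_a+o_P(1)$, uniformly in $v\ge\eta n$. The law of large numbers for bounded martingale differences gives (ii), and its last assertion follows by Scheff\'e's lemma.

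By the information identity,
\[
\bbE\ell_n^2=\bbE\sum_v\sum_{m_v\le j<D_v}\frac1{(j+\delta_n)^{2}}-\bbE\sum_{t,i}\frac{t^2}{(S_{t-1}+i)^2}.
\]
The two sums are bounded by $Cn$ and $CM_n$, so (iii) follows from (i), (ii) and uniform integrability.
\end{proof}

\section{Information Bound}\label{s3}

A \emph{move} consists of types $x_1,\ldots,x_j$ and $y_1,\ldots,y_j$ and nondegenerate compact intervals $B_1,\ldots,B_j\subset(0,1)$. We require that the two lists of types have the same final degrees, up to order, and the same sum of initial degrees. Applying the move at distinct sites $v=(v_1,\ldots,v_j)$, with $v_i/n\in B_i$, replaces $X_{v_i}=x_i$ by $y_i$. This does not change $N(n)$.

We denote the result by $X+\gamma_v$, where $\gamma_v$ is the signed measure with mass $+1$ at each $(v_i/n,y_i)$ and $-1$ at each $(v_i/n,x_i)$. If the positions $v_i/n$ are averaged uniformly over the $B_i$, we obtain the measure with density
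\begin{equation}\label{g}
g(u,x)=\sum_{i=1}^j\frac{1_{B_i}(u)}{|B_i|}\,\frac{1_{\{x=y_i\}}-1_{\{x=x_i\}}}{\pi_u(x)}
\end{equation}
relative to the law of $(U,m,D)$. Let $\calG$ be the linear span of these functions.

Let $\gamma$ be one of the $\gamma_v$, or have a density in $\calG$. Let $M_\gamma(u)$ and $W_\gamma(u)$ be the $\gamma$-integrals of the initial and of the final degree over the positions in $(0,u]$, and put
\[
S_\gamma=2M_\gamma,\qquad K_\gamma=W_\gamma-S_\gamma,\qquad\rho_\gamma=K_\gamma/K-S_\gamma/S .
\]
These functions have compact support in $(0,1)$. A move changes $S_t$ and $K_t$ by $S_\gamma(t/n)$ and $K_\gamma(t/n)$. Define
\begin{align*}
\Phi_1(\gamma)&=\int\log(K/S)\,dM_\gamma+\mu\int\rho_\gamma\,du,\\
\Phi_2(\gamma,\tilde\gamma)&=\int\rho_{\tilde\gamma}\,dM_\gamma+\int\rho_\gamma\,dM_{\tilde\gamma}-\mu\int\Bigl(\frac{K_\gamma K_{\tilde\gamma}}{K^2}-\frac{S_\gamma S_{\tilde\gamma}}{S^2}\Bigr)du,\\
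\Phi_3(\gamma)&=\int\bigl(H(k)-H(a)\bigr)\,d\gamma+\frac\mu c\int\frac{S_\gamma}S\,du .
\end{align*}
If $\gamma$ has density $g\in\calG$, we set $h_g=g-\rho_\gamma(U)Z\in\calH$.

\begin{lemma}\label{ident}
We have $\Phi_1(\gamma)=\int\log(\pi_u(x)/\omega(x))\,d\gamma$. If $\gamma$ has density $g\in\calG$, then
\[
\bbE g^2-\Phi_2(\gamma,\gamma)=\|h_g\|^2,\qquad\Phi_3(\gamma)=\langle h_g,h_0\rangle .
\]
\end{lemma}

\begin{proof}
Dots denote derivatives in $u$, and $\rho=\rho_\gamma$. We have $e^T=W/S$, $w=K/W$, $\dot T=-\mu/S$, $\dot W=(\mu+\delta)e^T$ and
\[
\dot W/W=(\dot K+\mu)/K=(\dot S-\mu)/S .
\]
Since $\pi_u(a,k)/\omega(a,k)=(S/W)^{a+\delta}(K/W)^{k-a}$, the $\gamma$-integral of its logarithm is
\[
\int\log(K/S)\,dM_\gamma+\int\bigl(\log K\,dK_\gamma+\log S\,dS_\gamma-\log W\,dW_\gamma\bigr).
\]
By partial integration the second term equals $\mu\int\rho\,du$, which proves the first claim.

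From $W_\gamma=K\rho+e^TS_\gamma$ we get
\begin{equation}\label{gZ}
\bbE[gZ\mid U=u]=e^{-T}\dot W_\gamma-\dot M_\gamma=e^{-T}\tfrac d{du}(K\rho)+\dot M_\gamma-\mu S_\gamma/S .
\end{equation}
Partial integration also gives
\[
2\int\rho e^{-T}d(K\rho)=\int\rho^2e^{-T}(\dot K-\mu K/S)\,du=\int\rho^2\bigl((\mu+\delta)w-\mu\bigr)du .
\]
Therefore
\[
2\bbE[g\rho Z]-\bbE[\rho^2Z^2]=2\int\rho\,dM_\gamma-\mu\int(\rho^2+2\rho S_\gamma/S)\,du=\Phi_2(\gamma,\gamma),
\]
which is the second claim. Finally, \eqref{gZ} gives $\bbE[gZ]=-\mu\int(w\rho+S_\gamma/S)\,du$. Together with $\bbE[g\mid U]=0$ and $\bbE[Zh_0\mid U]=\mu w/c$, this is the third claim.
\end{proof}

\begin{proposition}\label{null}
Let $\delta_n\to\delta$ and $g\in\calG$. There are variables $V_n=V_n(X)$ such that, under $\delta_n$,
\[
\bbE[V_n\mid N(n)]=0,\qquad n^{-1}\bbE(\ell_n-nV_n)^2\to\|h_0-h_g\|^2 .
\]
\end{proposition}

\begin{proof}
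The function $g$ is a linear combination of finitely many functions \eqref{g}. We construct a variable for each move and take the same combination.

\emph{Localization.} Choose $\eta$ such that all intervals lie in $[2\eta,1-2\eta]$, and define $d(X)$ as in Lemma~\ref{lln}. Choose $\varepsilon$ so small that, if $d(X)\le3\varepsilon$, the numbers $K_{t-1}-i$ and $S_{t-1}+i$ lie between two positive multiples of $n$ for $0\le i\le m_t$ and $2\eta n\le t\le(1-\eta)n$. Put $\chi=1\wedge(2-d/\varepsilon)_+$.

A move changes $M_t$ and $K_t$ by $O(1)$, and only for $t$ between its sites. It thus changes $d$ and $\chi$ by $O(1/n)$. Suppose that $n$ is large, $X$ is admissible and $\chi(X)>0$. Then all sequences within two moves or reversed moves of $X$ are admissible and have $d\le3\varepsilon$.

\emph{Expansions.} For such $X$, let $\gamma$ and $\tilde\gamma$ be moves or reversed moves applicable at disjoint sites. Each shifts, by $O(1)$, the arguments of $O(n)$ logarithms in $\Phi$, and these arguments are of order $n$. Each also inserts or deletes a bounded number of terms at its own sites. Taylor's formula gives
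\begin{align}
\Phi(X+\gamma)-\Phi(X)&=\Phi_1(\gamma)+o(1),\label{e1}\\
\Phi(X+\gamma+\tilde\gamma)-\Phi(X+\gamma)-\Phi(X+\tilde\gamma)+\Phi(X)&=\frac{\Phi_2(\gamma,\tilde\gamma)+o(1)}n,\label{e2}\\
\ell_n(X+\gamma)-\ell_n(X)&=\Phi_3(\gamma)+o(1).\label{e3}
\end{align}
The inserted and deleted terms give the integrals against $dM_\gamma$ and $dM_{\tilde\gamma}$. In \eqref{e3} they contribute $-c^{-1}\int dM_\gamma=0$. The other terms give integrals of functions of uniformly bounded variation against $d(M_{\lfloor un\rfloor}/n)$, which may be replaced by $\mu\,du$. All $o(1)$ terms are bounded, and tend to zero uniformly in the sites as $n\to\infty$ and $d(X)\to0$. By \eqref{e1} and Lemmas~\ref{lik} and~\ref{ident},
\begin{equation}\label{ratio}
\frac{\sP(X+\gamma_v)}{\sP(X)}=\prod_i\frac{\pi_{v_i/n}(y_i)}{\pi_{v_i/n}(x_i)}+o(1).
\end{equation}

\emph{Construction.} For a move let $q(v)=n^{-j}\prod_i1_{B_i}(v_i/n)/(|B_i|\pi_{v_i/n}(x_i))$. Write $X_v=x$ if $X_{v_i}=x_i$ for all $i$, and define
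\begin{equation}\label{Vn}
V_n(X)=\sum_vq(v)\Bigl[1_{\{X_v=y\}}\chi(X-\gamma_v)\frac{\sP(X-\gamma_v)}{\sP(X)}-1_{\{X_v=x\}}\chi(X)\Bigr],
\end{equation}
the sum being over tuples of distinct sites. This variable is bounded. A change of variables in the first term shows that, for integrable $\psi$,
\begin{equation}\label{parts}
\bbE[V_n\psi]=\bbE\sum_vq(v)1_{\{X_v=x\}}\chi(X)\bigl(\psi(X+\gamma_v)-\psi(X)\bigr).
\end{equation}
Taking for $\psi$ a function of $N(n)$ gives $\bbE[V_n\mid N(n)]=0$.

\emph{Covariances.} Each of the two terms in \eqref{Vn} defines a random measure on the points $v/n$. By Lemma~\ref{lln} and \eqref{ratio}, both measures have bounded mass and converge weakly, in probability, to the uniform law on $\prod_iB_i$. So \eqref{parts}, \eqref{e3} and Lemma~\ref{ident} give $\bbE[V_n\ell_n]\to\langle h_g,h_0\rangle$, where $g$ now denotes the density of this move.

Let $\tilde V_n$ and $\tilde g$ belong to a second move, possibly the same one. We split $n(\tilde V_n(X+\gamma_v)-\tilde V_n(X))$ according to the number of sites that the summation index $\tilde v$ shares with $v$.
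\begin{itemize}
\item Tuples sharing at least two sites contribute $O(1/n)$.
\item For tuples sharing only $\tilde v_l=v_i$, sum over the other coordinates and use \eqref{ratio}. Their contribution to $n\tilde V_n(X)$ is the $l$-th term of $\tilde g(v_i/n,X_{v_i})$, plus $o_P(1)$, and likewise at $X+\gamma_v$. Together these tuples contribute $\int\tilde g\,d\gamma_v+o_P(1)$ to the difference.
\item For disjoint tuples the indicators do not change. The cutoffs change by $O(1/n)$, and equal one with probability tending to one. By \eqref{e2} the likelihood ratio is multiplied by $1-(\Phi_2(\gamma_v,\tilde\gamma_{\tilde v})+o_P(1))/n$.
\end{itemize}
All contributions are bounded when $\chi(X)>0$, and the limiting expressions are almost everywhere continuous in the positions. We insert them in \eqref{parts} and use the bilinearity of $\Phi_2$. With $\gamma,\tilde\gamma$ the measures with densities $g,\tilde g$, this gives
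\[
n\bbE[V_n\tilde V_n]\to\bbE[g\tilde g]-\Phi_2(\gamma,\tilde\gamma)=\langle h_g,h_{\tilde g}\rangle ,
\]
by Lemma~\ref{ident} and polarization. Lemma~\ref{lln}(iii) completes the proof.
\end{proof}

Let $\calO$ be the orthogonal complement of $\{h_g:g\in\calG\}$ in $\calH$, and let $I(\delta)$ be the squared norm of the projection of $h_0$ onto $\calO$.

\begin{theorem}\label{bound}
If $r$ has finite mean and $\delta_n\to\delta>-1$, then
\[
\limsup_{n\to\infty}J_n(\delta_n)/n\le I(\delta).
\]
Consequently $R(\delta)\ge1/I(\delta)$.
\end{theorem}

\begin{proof}
By \eqref{Jn} and Jensen's inequality, $J_n(\delta_n)\le\bbE(\ell_n-nV_n)^2$. Apply Proposition~\ref{null} and minimize over $g$.

The van Trees inequality \cite{GL} bounds the Bayes risk below by the reciprocal of the sum of the average Fisher information and the information of the prior. We use the squared-cosine prior on $[\delta-A/\sqrt n,\delta+A/\sqrt n]$, whose information is $\pi^2n/A^2$. This gives $R(\delta)\ge1/(I(\delta)+\pi^2/A^2)$ for every $A$.
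\end{proof}

To evaluate the bound we need the form of the elements of $\calO$. From now on primes denote derivatives with respect to age.

\begin{lemma}\label{struct}
Let $\xi\in\calO$ and $\lambda(T)=\bbE[\xi Z\mid T]/(\mu w)$. Then
\begin{equation}\label{form}
\xi=f(D)+\beta(T)(D+\delta)-\Lambda(T)(2m+\delta)+\kappa(T),
\end{equation}
where $\Lambda'=\lambda$, $\beta'=e^{-t}\lambda$, and $\kappa$ is locally square integrable on $(0,\infty)$. The constant of integration in $\beta$ can be chosen freely. If $\bbE[f(D)^2\mid T=t]$ is locally integrable on $(0,\infty)$, then we can take $\kappa=0$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\bbE[w\lambda^2]<\infty$, so the primitives exist. Let $\gamma$ have density $g\in\calG$. Since $w\rho_\gamma=(e^{-T}W_\gamma-2M_\gamma)/S$ and $dT=-\mu\,du/S$,
\[
\bbE[\xi\rho_\gamma Z]=\int_0^\infty\lambda(t)\bigl(e^{-t}\bbE[g(D+\delta);T\ge t]-\bbE[g(2m+\delta);T\ge t]\bigr)dt .
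\]
By partial integration this equals $\bbE[g(\beta(D+\delta)-\Lambda(2m+\delta))]$, for any choice of the primitives. Hence $\zeta=\xi-\beta(D+\delta)+\Lambda(2m+\delta)$ satisfies $\bbE[\zeta g]=0$ for all $g\in\calG$.

The moves that exchange two types $x$ and $y$ show that $\zeta(u,x)-\zeta(u,y)$ has the same average over all intervals. So $\zeta=\kappa(T)+\zeta_0(m,D)$, and $\sum\zeta_0(x_i)=\sum\zeta_0(y_i)$ for every move. Let $a_0$ be the smallest point in the support of $r$, and let $(a,k)$ and $(\tilde a,\tilde k)$ be types with $a,\tilde a>a_0$. Turn $\tilde a-a_0$ copies of $(a,k)$ into $(a_0,k)$, and $a-a_0$ copies of $(a_0,\tilde k)$ into $(\tilde a,\tilde k)$. This move shows that $(\zeta_0(a,k)-\zeta_0(a_0,k))/(a-a_0)$ is constant. Thus $\zeta_0$ is a function of $k$ plus a multiple of $a$. Absorbing that multiple in $\Lambda$ gives \eqref{form}.

Under the last assumption, $F(t)=\bbE[f(D)\mid T=t]$ is locally absolutely continuous with $F'=\bbE[f(D)Z\mid T]/w$, by Fubini's theorem. Rewrite \eqref{form} as
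\begin{equation}\label{form2}
\xi=f(D)+\beta e^TZ+(\beta e^T-2\Lambda)(m+\delta)+\delta\Lambda+\kappa .
\end{equation}
The third term is square integrable given $T$, because the others are. The conditional means of $\xi$ and $\xi Z$ now give
\[
0=F+(\mu+\delta)\beta e^t-c\Lambda+\kappa,\qquad\mu\lambda=F'+(\mu+\delta)\beta e^t .
\]
Differentiating the first identity and using the second yields $\kappa'=0$. We absorb the constant $\kappa$ in $f$.
\end{proof}

\section{The Case of Infinite Variance}\label{s4}

We consider two families of power laws with exponent $\tau\in(2,3]$:
\begin{align}
r_k&=k^{-\tau}\Big/\sum_{j\ge1}j^{-\tau},&&\text{in which case we put }\delta_*=0,\label{zeta}\\
r_k&=(\tau-1)\frac{(1+\delta_*)_{k-1}}{(\tau+\delta_*)_k},&&\text{for a given }\delta_*>-1.\label{waring}
\end{align}
Both have finite mean and infinite variance. Put $\alpha=\tau-1\in(1,2]$.

\begin{lemma}\label{mix}
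Let $r$ be given by \eqref{zeta} or \eqref{waring}, and let $\delta\ge\delta_*$. Then $r_k=\int_0^\infty P_t(1,k)\vartheta(t)\,dt$ for a probability density $\vartheta$ such that $e^{\alpha t}\vartheta(t)$ is nonincreasing with a positive limit.
\end{lemma}

\begin{proof}
First let $\delta=\delta_*$. For \eqref{waring} take $\vartheta(t)=\alpha e^{-\alpha t}$. For \eqref{zeta}, substitute $e^{-y}=1-e^{-t}$ in $\Gamma(\tau)k^{-\tau}=\int_0^\infty e^{-ky}y^\alpha dy$. This gives $\vartheta(t)\propto(-\log(1-e^{-t}))^\alpha$, and $-e^t\log(1-e^{-t})$ decreases to $1$.

The law $P_t(1,\cdot)$ is that of one plus a Poisson variable with random mean $Gx$, where $G$ is a gamma variable of shape $1+\delta$ and $x=e^t-1$. In terms of the density $h$ of $x$, the required property is that $(1+x)^\tau h(x)$ is nonincreasing with a positive limit. For $\delta>\delta_*$, a gamma variable of shape $1+\delta_*$ is the product of one of shape $1+\delta$ and an independent $B\sim\mathrm{Beta}(1+\delta_*,\delta-\delta_*)$. Passing from $\delta_*$ to $\delta$ therefore replaces $h(x)$ by $\bbE[h(x/B)/B]$. This preserves the property, because $(1+x)/(1+x/B)$ decreases to $B>0$.
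\end{proof}

\begin{lemma}\label{complete}
Under the conditions of Lemma~\ref{mix}, $\calO=\{0\}$.
\end{lemma}

\begin{proof}
For a function $f$ put $Q_f(t)=P_tf^2(1)$. By Lemma~\ref{mix},
\[
\bbE[f(D)^2\mid T=t]=\int_0^\infty Q_f(t+s)\vartheta(s)\,ds .
\]
Suppose this is finite for one $t$. Since $e^{(1+\delta)s}Q_f(s)$ is nondecreasing, $f$ then belongs to the linear space
\[
\mathcal L=\Bigl\{f:\int_0^\infty Q_f(s)e^{-\alpha s}ds<\infty\Bigr\}.
\]
The function $k\mapsto k+\delta$ is not in $\mathcal L$, because for it $Q_f(s)\ge(1+\delta)^2e^{2s}$, while $\alpha\le2$.

Take $\xi\in\calO$. By \eqref{form},
\[
f(D)+(\beta-2e^{-T}\Lambda)(D+\delta)=\xi-2\Lambda Z-\delta\Lambda-\kappa .
\]
The right side is square integrable given $T$. So $k\mapsto f(k)+(\beta(t)-2e^{-t}\Lambda(t))(k+\delta)$ lies in $\mathcal L$ for almost every $t$, which forces $\beta-2e^{-t}\Lambda$ to be constant. We choose the constant in $\beta$ so that $\beta e^t=2\Lambda$. Then $f\in\mathcal L$, and the last part of Lemma~\ref{struct} applies. Differentiating $\beta e^t=2\Lambda$ gives $\Lambda'=2\Lambda$. Thus, for some constant $A$,
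\[
\xi=f(D)+Ae^{2T}(2Z+\delta),\qquad F(t):=\bbE[f(D)\mid T=t]=-\delta Ae^{2t}.
\]

We show that $A=0$. Since $\vartheta(s)\le Ce^{-\alpha s}$ for $s\ge1$,
\[
\int_0^\infty\bbE[f(D)^2\mid T=t]e^{-3t}dt=\int_0^\infty Q_f(t)e^{-3t}\int_0^te^{3s}\vartheta(s)\,ds\,dt<\infty .
\]
If $\delta\ne0$, then $F^2=\delta^2A^2e^{4t}$ forces $A=0$. If $\delta=0$, then $\theta=2$, and the integral is also finite with $\xi$ in place of $f(D)$. It is then finite for the difference $2Ae^{2T}Z$, and again $A=0$.

It remains to show that $F=0$ implies $f=0$. The function $G(t)=e^{-\alpha t}P_tf(1)$ is continuous and integrable on $[0,\infty)$. Put $\bar G(t)=\int_t^\infty G$, with $\bar G(\infty)=0$. Write $e^{\alpha s}\vartheta(s)=\vartheta^*((s,\infty])$ almost everywhere, for a measure $\vartheta^*$ on $(0,\infty]$ with an atom at $\infty$. Then
\[
0=e^{-\alpha t}F(t)=\int_0^\infty G(t+s)e^{\alpha s}\vartheta(s)\,ds=\int\bigl(\bar G(t)-\bar G(t+s)\bigr)\vartheta^*(ds).
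\]
The middle integral is continuous in $t$, so this holds for all $t\ge0$. Let $t$ maximize $|\bar G|$. The last integrand then has constant sign, and equals $\bar G(t)$ at the atom. Hence $\bar G=0$, and $P_tf(1)=0$ for all $t$. Up to a positive factor, $P_tf(1)$ is a power series in $1-e^{-t}$ whose coefficients are positive multiples of the $f(k)$. So $f=0$ and $\xi=0$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $r$ be the known distribution \eqref{zeta} or \eqref{waring}, with $2<\tau\le3$.
\begin{enumerate}
\item[(i)] For every $\delta\ge\delta_*$ we have $J_n(\delta)=o(n)$ and $R(\delta)=\infty$. For every real $A$, the total variation distance between the laws of $N(n)$ under $\delta$ and $\delta+A/\sqrt n$ tends to zero.
\item[(ii)] For every sequence of estimators $\hat\delta_n$, the set of $\delta\ge\delta_*$ for which $\sqrt n(\hat\delta_n-\delta)$ is tight under $\delta$ has Lebesgue measure zero.
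\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{complete}, $I(\delta)=0$. Theorem~\ref{bound} gives $R(\delta)=\infty$, and $J_n=o(n)$ uniformly between $\delta$ and $\delta+A/\sqrt n$. The total variation distance is at most half the integral of $\sqrt{J_n}$ over this interval, which proves (i).

For (ii), let $\varepsilon_n=A/\sqrt n$ with $A>0$, and $a_n(\delta)=\bbP_\delta(|\hat\delta_n-\delta|\le\varepsilon_n)$. The events $\{|\hat\delta_n-\delta-3j\varepsilon_n|\le\varepsilon_n\}$ are disjoint. By (i), for every fixed $l$,
\[
\sum_{j=0}^{l-1}a_n(\delta+3j\varepsilon_n)\le1+o(1).
\]
Integrating over a bounded interval $B\subset[\delta_*,\infty)$ gives $\limsup_n\int_Ba_n\le|B|/l$. Hence $\int_Ba_n\to0$. By Fatou's lemma, for almost every $\delta$ we have $\liminf_na_n(\delta)=0$ for all positive integers $A$. This excludes tightness.
\end{proof}

By Lemma~\ref{lln}(iii), the history has Fisher information $(\nu_0+o(1))n$ in these same models, with $\nu_0>0$. The degree counts thus retain a vanishing fraction of the information.

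\section{An Estimator That Restores the Rate}\label{s5}

We now show that Theorem~\ref{main} cannot be extended to all distributions with a given tail. The estimator is built from an eigenfunction of $L$ that has mean zero under $r$, and hence at every age.

\begin{theorem}\label{restore}
Let $r^0$ have finite mean and $r_1^0+r_2^0>0$, and let $\Theta\subset(-1,\infty)$ be a compact interval. Define $r_1=\varepsilon$, $r_2=r^0_1+r^0_2-\varepsilon$ and $r_k=r_k^0$ for $k\ge3$. For every sufficiently small $\varepsilon>0$ there are estimators $\hat\delta_n$ in the model with initial degree distribution $r$ such that $\sqrt n(\hat\delta_n-\delta)$ is tight under every $\delta\in\Theta$.
\end{theorem}

\begin{proof}
For $z\in\Theta$ and $0\le y\le1/2$ let
\[
f_{y,z}(k)=\prod_{j=1}^{k-1}\frac{j-1-y}{j+z}.
\]
Then $f_{y,z}(1)=1$. For $k\ge2$ we have $f_{y,z}(k)=-yb_k(y,z)$, where $b_k>0$. The $b_k$ and their first derivatives are $O(k^{-1-z}\log k)$, hence uniformly bounded. The equation $rf_{y,z}=0$ reads $y\sum_{k\ge2}r_kb_k(y,z)=\varepsilon$. Its left side has a $y$-derivative bounded away from zero near $y=0$, uniformly in $z$ and in small $\varepsilon$. For small $\varepsilon$ it thus has a continuously differentiable solution $y(z)\in(0,1/2)$. Put $f_z=f_{y(z),z}$ and $s_z=1+z+y(z)$. Then
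\begin{equation}\label{eig}
rf_z=0,\qquad(k+z)\bigl(f_z(k+1)-f_z(k)\bigr)=-s_zf_z(k).
\end{equation}

Let $\hat\delta_n$ minimize $|\Psi_n|$ over $\Theta$, where $\Psi_n(z)=N(n)f_z/n$. By Lemma~\ref{lln}(ii), $\Psi_n$ and its derivative converge uniformly, in probability, to $\Psi(z)=pf_z$ and its derivative. By \eqref{rec} and \eqref{eig},
\[
(\theta+s_z)\Psi(z)=(z-\delta)s_z\sum_k\frac{p_kf_z(k)}{k+z}.
\]
As $f_z(k)<0$ for $k\ge2$, the sum strictly exceeds $\Psi(z)/(1+z)$. So $\delta$ is the only zero of $\Psi$, and $\Psi$ has a positive derivative there. Hence $\hat\delta_n$ is consistent. Since $|\Psi_n(\hat\delta_n)-\Psi_n(\delta)|\le2|\Psi_n(\delta)|$, it suffices to show that $A_t=N(t)f_\delta$ satisfies $\bbE A_n^2=O(n)$.

Condition on the initial degrees and consider step $t$. Let $A$ be the current sum of $f_\delta$ over the vertices $0,\ldots,t-1$. An edge changes $A$ by a bounded amount, whose conditional mean is $-s_\delta A/(S_{t-1}+i)$, by \eqref{eig}. So each edge increases $\bbE A^2$ by at most $C$. The value $A_t^-$ after all $m_t$ edges therefore satisfies, unconditionally, $\bbE(A_t^-)^2\le\bbE A_{t-1}^2+C\mu$. We have $A_t=A_t^-+f_\delta(m_t)$. Because $m_t$ is independent of $A_{t-1}$ and $rf_\delta=0$,
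\[
\bbE[A_t^-f_\delta(m_t)]=\bbE[(A_t^--A_{t-1})f_\delta(m_t)]\le C\mu .
\]
Thus $\bbE A_t^2\le\bbE A_{t-1}^2+C$, as required.
\end{proof}

\section{The Case of Finite Variance}\label{s6}

In this section $\bbE m^2<\infty$. We show that the bound of Theorem~\ref{bound} is approached by using finitely many counts and the number of edges $M_n=\frac12\sum_kkN_k(n)$. For finitely supported $f$ and $b\in\mathbb R$, let
\begin{gather*}
F(t)=rP_tf,\qquad\phi(t)=\frac1\mu\int_0^\infty F'(t+s)e^{-\theta s}ds=\frac{pLP_tf}c,\\
\xi_{f,b}=f(D)-F(T)-\phi(T)Z+(m-\mu)\Bigl(\phi(T)-2\int_0^T\phi+b\Bigr).
\end{gather*}
Note that $F'=c\phi-\mu\phi'$.

\begin{lemma}\label{var}
If $\delta_n\to\delta$, and $p^{(n)}$ is the law $p$ for the parameter $\delta_n$, then
\[
n^{-1}\bbE_{\delta_n}\bigl(N(n)f+bM_n-np^{(n)}f-nb\mu\bigr)^2\to\|\xi_{f,b}\|^2 .
\]
\end{lemma}

\begin{proof}
Until we pass to the limit, all quantities are evaluated at $\delta_n$. Put $T_t=\theta^{-1}\log(n/t)$ and $f_t=P_{T_t}f$. These functions are uniformly bounded, have support in a fixed finite set, and satisfy $f_{t-1}-f_t=Lf_t/(\theta t)+O(t^{-2})$.

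An edge in step $t$ changes the sum of $f_t$ over the old vertices by a bounded amount. The conditional mean of this change is $\hat\phi_t+O(1\wedge m_t/t)$, where $\hat\phi_t=N(t-1)Lf_t/S_{t-1}$. Let $\eta_t$ be the sum of the centred changes in step $t$. Since $S_{t-1}=ct+2(M_{t-1}-\mu(t-1))-2\mu$,
\begin{align*}
N(t)f_t-N(t-1)f_{t-1}={}&\eta_t+f_t(m_t)+O\bigl(m_t(1\wedge m_t/t)\bigr)\\
&+\hat\phi_t\Bigl(m_t-\mu-\frac{2(M_{t-1}-\mu(t-1))}{\theta t}\Bigr).
\end{align*}
We sum over $t$. The remainders are bounded by independent variables with total mean $O(\log n)$ and total variance $o(n)$.

By Lemma~\ref{lln}(ii), the bounded variables $\hat\phi_t-\phi(T_t)$ tend to zero in probability as $t\to\infty$, uniformly in $n\ge t$. Replacing $\hat\phi_t$ by $\phi(T_t)$ therefore changes the sum by $o(\sqrt n)$ in $L^2$. For the terms with $m_t-\mu$ this follows from orthogonality. For the others it follows from the uniform integrability of $(M_t-\mu t)^2/t$ and the triangle inequality.

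Next, $\sum_tF(T_t)=npf+O(\log n)$ and $\sum_{t<s\le n}\phi(T_s)/(\theta s)=\int_0^{T_t}\phi+O(1/t)$. Up to $o(\sqrt n)$ in $L^2$, the centred statistic is thus
\[
\sum_t\eta_t+\sum_t\Bigl[f_t(m_t)-F(T_t)+(m_t-\mu)\Bigl(\phi(T_t)-2\int_0^{T_t}\phi+b\Bigr)\Bigr].
\]
The two sums are orthogonal, because the first has mean zero given the initial degrees. The second has variance $n\|\bbE[\xi_{f,b}\mid T,m]\|^2+o(n)$.

Write $\mathcal Ef(k)=(k+\delta)(f(k+1)-f(k))^2$. Summing the conditional variances over the edges gives
\[
\frac1n\sum_t\bbE\eta_t^2\to\frac1\theta\bbE[p\,\mathcal E(P_Tf)]-\mu\bbE\phi^2=\bbE\bigl(f(D)-P_Tf(m)\bigr)^2-\mu\bbE\phi^2 .
\]
The equality holds because $\Var(f(D)\mid T,m)=\int_0^TP_s\mathcal E(P_{T-s}f)(m)\,ds$ and $T$ is exponential. Finally, $F'=c\phi-\mu\phi'$ and partial integration give
\[
-2\bbE[w\phi F']+(\mu+\delta)\bbE[w\phi^2]=-\mu\bbE\phi^2 .
\]
So the last limit is $\|f(D)-P_Tf(m)-\phi Z\|^2=\|\xi_{f,b}-\bbE[\xi_{f,b}\mid T,m]\|^2$.
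\end{proof}

\begin{lemma}\label{dense}
We have $\xi_{f,b}\in\calO$ and $\langle\xi_{f,b},h_0\rangle=\partial_\delta\,pf$. If $\delta\ne0$ or $\bbE m^3<\infty$, then the $\xi_{f,b}$ are dense in $\calO$.
\end{lemma}

\begin{proof}
We use Hardy's inequalities, which follow from Young's inequality applied to $e^{-\theta t/2}\psi(t)$. If $\psi(T)\in L^2$, then
\begin{equation}\label{hardy}
\begin{aligned}
&\textstyle\int_0^Te^{a(T-s)}\psi(s)\,ds\in L^2&&\text{for }a<\theta/2,\\
&\textstyle\int_T^\infty e^{a(T-s)}\psi(s)\,ds\in L^2&&\text{for }a>\theta/2.
\end{aligned}
\end{equation}
For $h\in\calH$ define $\sigma$ by $\sigma(0)=0$ and
\begin{equation}\label{sigma}
\mu\sigma'(t)=\bbE[h(m-Z)\mid T=t]-2\theta^{-1}e^{\theta t}\bbE[hm;T\ge t],
\end{equation}
and put $g^h=h+\sigma(T)Z/w$. By \eqref{hardy}, $\sigma'(T)$ and $\sigma(T)$ are in $L^2$. Also $\sigma(t)^2=O(t)$ near zero, so $g^h\in L^2$. By Fubini's theorem, $\langle\xi_{f,0},h\rangle=\bbE[hf(D)]+\mu\bbE[\phi\sigma']$. By partial integration the last term is $\bbE[\sigma F']$. Hence
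\begin{equation}\label{dual}
\langle\xi_{f,b},h\rangle=\bbE\bigl[g^h(f(D)+bm)\bigr].
\end{equation}
For $h=h_g$, equation \eqref{gZ} says that $\sigma=w\rho_\gamma$. Then $g^h=g$ and \eqref{dual} vanishes, so $\xi_{f,b}\in\calO$. For $h=h_0$ we find $\sigma=-(T-w)/c$ and $g^h=\partial_\delta\log\pi_U(m,D)$, which gives the second claim.

For density, let $\xi\in\calO$ be orthogonal to all $\xi_{f,b}$, and let $g=g^\xi$. Then $\bbE[g\mid T]=0$, and by \eqref{dual} also $\bbE[g\mid D]=0$ and $\bbE[gm]=\bbE[\xi m]=0$. Put
\[
W_g(t)=-\bbE[g(D+\delta);T\le t],\qquad M_g(t)=-\bbE[gm;T\le t].
\]
We have $ce^{(1-\theta)t}\sigma=W_g-2e^tM_g$, since both sides vanish at zero and, by \eqref{sigma}, have the same derivative. With $\lambda$ as in Lemma~\ref{struct}, it follows that
\[
\|\xi\|^2=\bbE[\xi g]-\mu\bbE[\sigma\lambda]=\bbE[\xi g]-\int_0^\infty\lambda(e^{-t}W_g-2M_g)\,dt .
\]
As $m$ has finite variance, \eqref{form} holds with $\kappa=0$. In the rest of the proof $f$ denotes the function in \eqref{form}.

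The variable $\Lambda^*=|\int_1^T|\lambda||$ is in $L^2$. On $\{T\ge1\}$ this follows from \eqref{hardy}, and on $\{T<1\}$ from $(\Lambda^*)^2\le C\log(1/T)$. Hence $\zeta=f(D)+\beta(T)(D+\delta)\in L^2$, and $\bbE[g\Lambda(2m+\delta)]=2\int\lambda M_g$. Therefore
\[
\|\xi\|^2=\bbE[g\zeta]-\lim_{t\to\infty}\int_0^tW_g\beta'=\lim_{t\to\infty}\bbE[g(\zeta-\zeta_t)],
\]
where
\[
\zeta_t=f_t(D)+(\beta(T)-\beta(t))(D+\delta)1_{\{T\le t\}}
\]
and $f_t(D)\in L^2$ is arbitrary. It suffices to choose $f_t$, for $t\ge1$, such that $\zeta_t\to\zeta$ in $L^2$. We use that $\bbE[(D+\delta)^2\mid T]\le Ce^{2T}$.

\emph{The case $\delta>0$.} Here $\theta>2$, so $(D+\delta)\int_1^T|\beta'|\in L^2$ by \eqref{hardy}. Take $f_t(k)=f(k)+\beta(t)(k+\delta)$. Then $\zeta-\zeta_t=(\beta(T)-\beta(t))(D+\delta)1_{\{T>t\}}\to0$ by dominated convergence.

\emph{The case $\delta<0$.} Here $\theta<2$, so $(D+\delta)\int_T^\infty|\beta'|\in L^2$. Take $f_t(k)=f(k)+\beta(\infty)(k+\delta)$. Then $\zeta-\zeta_t=(\beta(T\vee t)-\beta(\infty))(D+\delta)\to0$ in the same way.

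\emph{The case $\delta=0$.} Take $f_t(k)=(f(k)+\beta(t)k)1_{\{k\le e^t\}}$. Then
\[
\zeta-\zeta_t=\zeta1_{\{D>e^t\}}+(\beta(T)-\beta(t))D\bigl(1_{\{T>t,\,D\le e^t\}}-1_{\{T\le t,\,D>e^t\}}\bigr).
\]
The first term tends to zero, and the part on $\{T>t,D\le e^t\}$ is bounded by $\Lambda^*1_{\{T>t\}}$. Since $\bbE[D^3\mid T]\le Ce^{3T}$, the remaining part has second moment at most
\[
C\int_0^t(\beta(s)-\beta(t))^2e^{s-t}ds\le Cte^{-t}+C\int_1^t(t-s)e^{s-t}\int_s^\infty(\beta')^2\;ds .
\]
This tends to zero, because $\int_1^\infty(\beta')^2=\int_1^\infty\lambda^2e^{-2s}ds<\infty$.
\end{proof}

\begin{theorem}\label{sharp}
Let $\delta>-1$. Suppose that $r$ has a finite second moment, and a finite third moment if $\delta=0$. Then
\[
R(\delta)=\frac1{I(\delta)}=\inf_{f,b}\frac{\|\xi_{f,b}\|^2}{(\partial_\delta\,pf)^2}<\infty,
\]
where the infimum is over $b\in\mathbb R$ and finitely supported $f$ with $\partial_\delta\,pf\ne0$.
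\end{theorem}

\begin{proof}
Such $f$ exist: for the smallest $k$ with $r_k>0$, the probability $p_k=\theta r_k/(k+\delta+\theta)$ has a derivative with the sign of $k/\mu-2<0$. The second equality follows from Lemma~\ref{dense}, and $R(\delta)\ge1/I(\delta)$ is Theorem~\ref{bound}.

For the reverse inequality, the definition of $R(\delta)$ allows estimators that depend on the centre $\delta$. Take
\[
\hat\delta_n=\delta+\frac{(N(n)f+bM_n)/n-pf-b\mu}{\partial_\delta\,pf}.
\]
By Lemma~\ref{var}, its normalized risk tends to $\|\xi_{f,b}\|^2/(\partial_\delta\,pf)^2$ along every sequence $\delta_n=\delta+O(n^{-1/2})$.
\end{proof}

\section{Comparison with the Quasi-maximum-likelihood Estimator}\label{s7}

Let $e_0=H(m)-\bbE H(m)+(m-\mu)/c$ and $e=e_0-2T(m-\mu)/c$. The asymptotic variance of the QMLE is $V_Q=(\nu_0+\tilde\nu_0)/\nu_0^2$ \cite[Theorem 3]{GV}, where
\begin{equation}\label{nutilde}
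\tilde\nu_0=\Var e_0+\frac{8\mu^2\Var m}{c^4}-\frac{4\mu}{c^2}\bbE[e_0m]=\|e\|^2 .
\end{equation}
For a fixed initial degree $e=0$, and the QMLE is efficient. For random initial degrees we have the following.

\begin{proposition}
Under the conditions of Theorem~\ref{sharp}, if $\Var m>0$, then
\[
\frac1{\nu_0}<R(\delta)\le V_Q-\frac{\bigl(\Cov(H(m),m)+\delta c^{-2}\Var m\bigr)^2}{\nu_0^2\Var m}.
\]
In particular $R(\delta)<V_Q$ for $\delta\ge0$. At $\delta=0$ the ratio $V_Q/R(0)$ is unbounded over the finitely supported distributions $r$.
\end{proposition}

\begin{proof}
Exchange two types with different initial degrees between two disjoint intervals. For this move the first term of $\Phi_3$ vanishes, while $S_\gamma$ has constant sign and is not identically zero. By Lemma~\ref{ident}, $h_0\notin\calO$. Hence $I(\delta)<\nu_0$.

The proof of \eqref{dual} also applies to $f=H$, for which $F'=1$ and $\phi=1/c$. So $\xi_{H,b}=h_0+e+b(m-\mu)\in\calO$. Since $\bbE[h_0\mid T,m]=0$,
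\[
\frac1{I(\delta)}\le\frac{\|\xi_{H,b}\|^2}{\langle\xi_{H,b},h_0\rangle^2}=\frac{\nu_0+\|e+b(m-\mu)\|^2}{\nu_0^2}.
\]
We minimize over $b$, using $\bbE[em]=\Cov(H(m),m)+\delta c^{-2}\Var m$. This quantity is positive for $\delta\ge0$, because $H$ is increasing.

For the last claim let $\delta=0$ and, for an integer $l\ge4$, take
\[
r_1=r_2=\tfrac13,\qquad r_3=\tfrac13-\tfrac1l,\qquad r_l=\tfrac1l .
\]
The function $f=1_{\{1\}}-1_{\{2\}}$ satisfies $Lf=-2f$ and $rf=0$, so that $\xi_{f,0}=f(D)$. From \eqref{rec} and its derivative we find $p_1=p_2=2/9$ and $\partial_\delta\,pf=-1/18$. Theorem~\ref{sharp} gives $R(0)\le144$ for every $l$.

On the other hand, $\nu_0\le\pi^2/6$ and $\tilde\nu_0\ge\bbE\Var(e\mid m)=\Var m/(4\mu^2)$. As $\mu<3$ and $\Var m\ge l-9$, we conclude that $V_Q\to\infty$ as $l\to\infty$.
\end{proof}

\end{document}
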